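\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\xs}{x^{\star}}
\newcommand{\fs}{f^{\star}}
\newcommand{\ls}{\lambda^{\star}}
\newcommand{\zs}{z^{\star}}
\newcommand{\As}{\mathcal{A}^{\star}}
\DeclareMathOperator{\res}{res}

\title{An Elementary Convergence Proof for\\ Hybrid Methods in Polynomial Optimisation}
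\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid method of Aspman, Bareilles, Kungurtsev, Mare\v{c}ek and Tak\'a\v{c} solves moment relaxations of a polynomial optimization problem, estimates the active constraints, and turns to Newton's method once a computable test is passed.
Its convergence theorem rests on Putinar's Positivstellensatz, on a {\L}ojasiewicz-type error bound, and on Smale's $\alpha$-theory.
We give a short, self-contained proof that uses none of the three.
They are replaced by the first-order condition for a univariate quadratic, a division of polynomials with remainder, and a bound on one second derivative.
The algorithm and its constants are unchanged, and strict complementarity is not assumed.
\end{abstract}

\section{Introduction}

\subsection{Context: a hybrid method for polynomial problems}

Given real polynomials $f$ and $g_i$ in $n$ variables, and finite index sets $\I$ and $\E$, we study the polynomial optimization problem (POP)
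\begin{equation}\label{eq:POP}
  \fs=\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad g_i(x)\ge0\ \ (i\in\I),\qquad g_i(x)=0\ \ (i\in\E).
\end{equation}
\emph{Throughout the paper, \eqref{eq:POP} has a unique global minimizer $\xs$.}

The moment relaxations of Lasserre \cite{Las} locate $\xs$, but are expensive to solve accurately.
Newton's method is accurate, but needs a good starting point and the list of active constraints.
Aspman et al.\ \cite{ABKMT} combine the two.
Their main result \cite[Th.~5.1]{ABKMT} is that the combination converges to $\xs$, with a final phase that is quadratic from its first step.
The result covers degenerate minimizers such as the following one.

\begin{example}[A degenerate minimizer]\label{ex:deg}
Minimize $x_1^4+x_2^2$ subject to $x_1\ge0$ and $1-\|x\|^2\ge0$.
At $\xs=0$, only the first constraint is active, and its multiplier is zero.
The Hessian is positive on the line $x_1=0$, which is all that the second-order condition of \cite{ABKMT} requires.
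Yet the points $(t,0)$, $0<t<1$, satisfy the optimality conditions up to an error $4t^3$.
So the distance to $\xs$ is not bounded by a multiple of that error, as it is under the usual second-order condition on the critical cone.
\end{example}

\subsection{Positivity certificates, error bounds and alpha theory}

The proof in \cite{ABKMT} has three steps, and each imports a substantial theorem.

\paragraph{Convergence of the relaxations}
The convergence of the first moments is quoted from Lasserre and Schweighofer \cite{Las,Sch}, who deduce it from Putinar's Positivstellensatz \cite{Put}.
Instead, we minimize $n+2$ linear forms, one after the other, over the limiting moment sequences.
Differentiating a quadratic shows that the last minimizer is a point evaluation.

\paragraph{Active constraint identification}
This step is derived from the error bound of Luo and Pang \cite{LP}, and hence from the {\L}ojasiewicz inequality.
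Instead, we observe that a failure of identification yields points that are stationary up to an exponentially small error.
We round them, one coordinate at a time, to exactly stationary points, and show that these cannot exist.

\paragraph{The switching test}
The test is justified by Smale's $\alpha$-theorem and by the Shub--Smale estimate for derivatives of all orders \cite{SS}.
Instead, we check that the test bounds the second derivative on a ball, after which the textbook analysis of Newton's method applies.

\subsection{Contributions and outline}

Our contribution is a proof of the following result of \cite{ABKMT}, stated precisely as Theorem~\ref{th:main}.

\begin{theorem}[Main result, informal version]
The points extracted from the relaxations converge to $\xs$.
If the active gradients at $\xs$ are independent and a second-order condition holds, then after finitely many iterations the active set is found, the test is passed, and Newton's method converges quadratically to the optimal primal-dual pair.
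\end{theorem}

The division into three steps, and the continuity argument that joins them, come from \cite{ABKMT}, which contains the only earlier proof known to us.
The simplification lies in the steps, each of which is proved here from scratch in about a page or less.
Besides undergraduate analysis and algebra, we use two textbook facts: multipliers exist at a minimizer whose active gradients are independent, and a derivation of a field of characteristic zero extends to any finite extension \cite[Ch.~VIII, \S5]{Lang}.

The proof in \cite{ABKMT} uses three conventions that its statement leaves implicit.
We write them out as (H1)--(H3) and discuss them after Theorem~\ref{th:main}.

Sections~\ref{sec:mom}, \ref{sec:act} and \ref{sec:newton} treat the three steps independently.
Section~\ref{sec:hybrid} recalls the algorithm and proves the theorem.

\paragraph{Notations}
Norms are Euclidean norms or the induced operator norms, and $[\,\cdot\,]_+$ is the componentwise positive part.
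Monomials in $X=(X_1,\dots,X_n)$ are written $X^\nu$, with $|\nu|=\sum_j\nu_j$ and $\nu!=\prod_j\nu_j!$.
The active set at the minimizer is $\As=\{i\in\I: g_i(\xs)=0\}$.

\section{Convergence of the relaxations by successive minimization}\label{sec:mom}

In this section, we show that the first moments of nearly optimal solutions converge to $\xs$.

A vector $y=(y_\nu)_{|\nu|\le2r}$ defines a linear form on polynomials of degree at most $2r$ by $L_y(X^\nu)=y_\nu$.
The \emph{moment relaxation of order $r$} is
\begin{equation}\label{eq:rel}
  \rho_r=\inf_y L_y(f)\quad\text{s.t.}\quad
  \begin{cases}
    L_y(1)=1,\quad L_y(p^2)\ge0,\\
    L_y(p^2g_i)\ge0\ \ (i\in\I),\quad L_y(p^2g_i)=0\ \ (i\in\E),
  \end{cases}
\end{equation}
where each constraint is imposed for all polynomials $p$ such that the argument of $L_y$ has degree at most $2r$.
These are the usual conditions on the moment and localizing matrices.
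Evaluation at $\xs$ is feasible, so $\rho_r\le\fs$.

Let $Q$ be the cone of finite sums of polynomials $p^2$, $p^2g_i$ $(i\in\I)$ and $\pm p^2g_i$ $(i\in\E)$.
We work under the usual archimedean condition, and with relaxations of growing order solved with growing accuracy.
\begin{itemize}
\item[(H1)] $R-\|X\|^2\in Q$ for some $R>0$.
\item[(H2)] The $k$-th iterate $y^k$ of the solver has order $r_k\to\infty$. For large $k$, it lies within $\varepsilon_k\to0$ of a feasible $\bar y^k$ with $L_{\bar y^k}(f)\le\rho_{r_k}+\varepsilon_k$.
\end{itemize}
By (H1), $R-X_j^2\in Q$ for all $j$.
The identity
\[
  R^{|\nu|+1}-X^{2\nu}X_j^2=R\,(R^{|\nu|}-X^{2\nu})+X^{2\nu}(R-X_j^2)
\]
gives $R^{|\nu|}-X^{2\nu}\in Q$ by induction.
Adding $(1\pm X^\nu)^2$, we get
\begin{equation}\label{eq:bound}
  1+R^{|\nu|}\pm2X^\nu\in Q\qquad\text{for all }\nu.
\end{equation}
A \emph{state} is a linear form $L$ on $\R[X]$ with $L(1)=1$ and $L\ge0$ on $Q$.
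By \eqref{eq:bound}, the states form a closed subset of a countable product of compact intervals.
This set is therefore compact for pointwise convergence.

\begin{lemma}[The optimal state]\label{lem:state}
Under \textup{(H1)}, evaluation at $\xs$ is the only state with $L(f)\le\fs$.
\end{lemma}

\begin{proof}
Fix a polynomial $h$, and let $(h_1,\dots,h_{n+2})=(f,h,X_1,\dots,X_n)$.
Starting from the set $S_0$ of all states, define numbers $c_j$ and nonempty compact sets $S_j$ by
\[
  c_j=\min_{L\in S_{j-1}}L(h_j),\qquad S_j=\{L\in S_{j-1}:L(h_j)=c_j\}.
\]
Call a set of states \emph{stable} if, along with $L$, it contains $q\mapsto L(p^2q)/L(p^2)$ whenever $L(p^2)>0$.
The set $S_0$ is stable because $p^2Q\subseteq Q$.

Suppose that $S_{j-1}$ is stable, and let $L\in S_j$ and $q\in\R[X]$.
Taking $p=1+tq$ gives
\[
  L\big((1+tq)^2(h_j-c_j)\big)\ge0\qquad\text{for all real $t$ near $0$},
\]
with equality at $t=0$.
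The derivative at $t=0$ must vanish, that is,
\begin{equation}\label{eq:mult}
  L(qh_j)=c_jL(q)\qquad(L\in S_j,\ q\in\R[X]).
\end{equation}
The case $q=p^2$ shows that $S_j$ is stable.
By induction, \eqref{eq:mult} holds for all $j$.

Applied to $X_1,\dots,X_n$, relation \eqref{eq:mult} shows that any $L\in S_{n+2}$ is the evaluation at $a=(c_3,\dots,c_{n+2})$.
This point is feasible since $L\ge0$ on $Q$, and $f(a)=c_1\le\fs$ since evaluation at $\xs$ is a state.
Hence $a=\xs$, $c_1=\fs$ and $c_2=h(\xs)$.

Every state with $L(f)\le\fs$ thus lies in $S_1$ and satisfies $L(h)\ge h(\xs)$.
The same argument applies to $-h$, so equality holds.
\end{proof}

\begin{proposition}[Convergence of the first moments]\label{prop:mom}
Under \textup{(H1)} and \textup{(H2)}, $L_{y^k}(X_j)\to\xs_j$ for all $j$.
\end{proposition}

\begin{proof}
For each fixed $q\in Q$, the number $L_{\bar y^k}(q)$ is defined and nonnegative for large $k$.
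By \eqref{eq:bound} and a diagonal argument, every subsequence of $(L_{\bar y^k})$ has a further subsequence that converges pointwise to a state $L$.
Since $L_{\bar y^k}(f)\le\fs+\varepsilon_k$, Lemma~\ref{lem:state} shows that $L$ is evaluation at $\xs$.
So $L_{\bar y^k}(X_j)\to\xs_j$, and the same holds for $y^k$.
\end{proof}

\begin{remark}[Relation with the literature]
Proposition~\ref{prop:mom} is due to Schweighofer \cite[Th.~12, Cor.~13]{Sch}, and the passage to a limit functional is standard.
The closest argument to our proof of Lemma~\ref{lem:state} is that of Burgdorf, Scheiderer and Schweighofer \cite[Th.~4.5]{BSS}.
They show that extreme states are multiplicative, using Taylor approximations of $\sqrt{1-x}$, and combine this with the Krein--Milman theorem.
The operation $L\mapsto L(p^2\,\cdot\,)/L(p^2)$ is their localization, and is called reweighting in \cite{BKS}.
Successive minimization is a classical way to produce extreme points.
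Applying the operation directly to the minimizers removes the need for both tools.
\end{remark}

The next example, in the spirit of the non-archimedean modules of Jacobi and Prestel \cite{JP}, is not used in the proof of the theorem.

\begin{example}[Condition (H1) cannot be dropped]\label{ex:arch}
Minimize $b$ over $(b,u,v)\in\R^3$ subject to
\[
  b^2-b=bu=bv=0,\qquad u+b\ge0,\quad v+b\ge0,\quad 2b-1-uv\ge0.
\]
The only feasible point is $(1,0,0)$.
There, no inequality is active and the gradients of the equalities form a basis, so conditions \eqref{eq:LICQ} and \eqref{eq:SOC} below hold.

Let $L$ vanish on the multiples of $b$, and put $L(u^iv^j)=(-1)^{ij}10^{i^2+j^2}$.
Consider the localizing matrices of $1$, $u$, $v$ and $-uv$, indexed by exponents $\nu,\kappa\in\mathbb N^2$ of $(u,v)$.
If $\sigma\in\{0,1\}^2$ is the exponent of the monomial in question, divide row and column $\nu$ by $10^{\|2\nu+\sigma\|^2/2}$.
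The diagonal entries become $1$, and entry $(\nu,\kappa)$ has modulus $10^{-\|\nu-\kappa\|^2}$.
The off-diagonal moduli in each row then sum to less than $1/2$.
Passing from $-uv$ to $-1-uv$ changes each entry by at most one percent.
By diagonal dominance, $L$ is feasible for \eqref{eq:rel} at every order.

Since $L_y(b)=L_y(b^2)\ge0$ for all feasible $y$, the optimal value is $0$ and is attained.
Thus every exact solution of every relaxation gives $b=0$, whereas the minimizer has $b=1$.
\end{example}

\section{Active set estimation without error bounds}\label{sec:act}

In this section, we prove that the active set estimate of \cite{ABKMT} is exact near $\xs$.

With $\Lag(x,\lambda)=f(x)-\sum_i\lambda_ig_i(x)$, the Karush--Kuhn--Tucker (KKT) conditions are
\begin{equation}\label{eq:KKT}
  \nabla_x\Lag(x,\lambda)=0,\quad g_\E(x)=0,\quad g_\I(x)\ge0,\quad\lambda_\I^\top g_\I(x)=0,\quad\lambda_\I\ge0 .
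\end{equation}

\paragraph{Qualification condition}
The linear independence constraint qualification (LICQ) reads
\begin{equation}\label{eq:LICQ}
  \text{the vectors }\nabla g_i(\xs),\ i\in\E\cup\As,\text{ are linearly independent.}
\end{equation}
Under this condition, there is a unique $\ls$ such that $(\xs,\ls)$ satisfies \eqref{eq:KKT}.

\paragraph{Active set estimation}
The violation of \eqref{eq:KKT} is measured by the locally Lipschitz function
\[
  \res(x,\lambda)=\|\nabla_x\Lag(x,\lambda)\|+\|g_\E(x)\|+\|[-g_\I(x)]_+\|+|\lambda_\I^\top g_\I(x)|+\|[-\lambda_\I]_+\| .
\]
The estimate is
\begin{equation}\label{eq:est}
  \omega(x)=\inf_{\lambda:\,\lambda_\I\ge0}\res(x,\lambda),\qquad
  \A(x)=\{i\in\I: g_i(x)\le-1/\log\omega(x)\},
\end{equation}
where the threshold is read as $0$ when $\omega(x)\in\{0,1\}$.

\begin{definition}[Clean sequences]
Fix positive numbers $t_k\to0$. A real sequence $(a_k)$ is
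\begin{itemize}
\item \emph{null} if $a_k=0$ for all large $k$;
\item \emph{negligible} if $a_k=O(t_k^N)$ for every $N$;
\item \emph{sizeable} if $|a_k|\ge t_k^N$ for some $N$ and all large $k$.
\end{itemize}
A bounded sequence $(z_k)$ in $\R^m$ is \emph{clean} if $(p(z_k))$ is null or sizeable for every real polynomial $p$.
\end{definition}

Subsequences are always taken in $(t_k)$ as well, and they inherit these properties.
A sizeable sequence remains so when a negligible one is added to it.
A sequence that is not sizeable has a negligible subsequence: choose $k_1<k_2<\cdots$ with $|a_{k_N}|<t_{k_N}^N$.

\begin{lemma}[Rounding]\label{lem:round}
Every bounded sequence in $\R^m$ has a subsequence that becomes clean after a negligible change of each coordinate.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ of constant polynomials being trivial.
Write $z_k=(u_k,v_k)\in\R^{m-1}\times\R$, where we may assume that $(u_k)$ is clean.
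Regard polynomials in $(U,V)$ as polynomials in $V$ with coefficients in $\R[U]$.
Call a nonzero polynomial \emph{reduced} if all its nonzero coefficients are sizeable along $(u_k)$.
Deleting the null coefficients of any $q$ leaves zero or a reduced polynomial, and does not change $q(u_k,\cdot)$ for large $k$.
So if every reduced polynomial is sizeable along $(z_k)$, we are done.

Otherwise, let $p$ be a reduced polynomial, of least degree $d$ in $V$, that is not sizeable along $(z_k)$.
Then $d\ge1$.
Pass to a subsequence on which $p(z_k)$ is negligible.
The polynomial $\partial_Vp$ is reduced of degree $d-1$, so $|\partial_Vp(z_k)|\ge2t_k^N$ for some $N$ and all large $k$.
The numbers $\eta_k=|p(z_k)|\,t_k^{-N}$ are negligible.
Hence, for large $k$, we have $|\partial_Vp(u_k,\cdot)|\ge t_k^N$ on $[v_k-\eta_k,v_k+\eta_k]$.
By the intermediate value theorem, $p(u_k,\cdot)$ has a root $v_k'$ in this interval.

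We claim that $z_k'=(u_k,v_k')$ is clean.
Let $a\in\R[U]$ be the leading coefficient of $p$.
For any polynomial $q$, division with remainder gives $a^eq=bp+c$, with $e\in\mathbb N$, $b,c\in\R[U,V]$ and $\deg_Vc<d$.
Thus
\[
  a(u_k)^e\,q(z_k')=c(z_k').
\]
Once its null coefficients are deleted, $c$ is zero or reduced.
In the second case $c(z_k)$ is sizeable by minimality of $d$, and then so is $c(z_k')$.
As $a(u_k)$ is bounded and eventually nonzero, $q(z'_k)$ is null or sizeable.
\end{proof}

\begin{theorem}[Active set identification]\label{th:ident}
Under \eqref{eq:LICQ}, $\A(x)=\As$ for all $x$ near $\xs$.
\end{theorem}

\begin{proof}
As $x\to\xs$, we have $\omega(x)\le\res(x,\ls)\to0$, so the threshold in \eqref{eq:est} is nonnegative and tends to $0$.
This gives $\A(x)\subseteq\As$ near $\xs$.
If the theorem fails, there are therefore points $x_k\to\xs$ and an index $\ell\in\As$ with $\ell\notin\A(x_k)$ for all $k$.
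Put $t_k=g_\ell(x_k)$.
Then $t_k>0$, $t_k\to0$ and $\omega(x_k)<e^{-1/t_k}$.
So we can choose $\lambda_k$ such that $\res(x_k,\lambda_k)$ is negligible.

\medskip\noindent\emph{The multipliers are bounded.}
Otherwise, along a subsequence, $\|\lambda_k\|\to\infty$ and $\lambda_k/\|\lambda_k\|\to\xi\ne0$.
Dividing the residual by $\|\lambda_k\|$ gives $\xi_\I\ge0$, $\xi_\I^\top g_\I(\xs)=0$ and $\sum_i\xi_i\nabla g_i(\xs)=0$.
By the first two relations, $\xi$ is supported on $\E\cup\As$.
The third then contradicts \eqref{eq:LICQ}.

\medskip\noindent\emph{Rounding gives exact KKT pairs.}
Apply Lemma~\ref{lem:round} to $(x_k,\lambda_k)$, and keep the same names for the clean sequence.
We still have $x_k\to\xs$, the residual is still negligible, and $g_\ell(x_k)\ge t_k/2$ for large $k$.
The system \eqref{eq:KKT} consists of finitely many conditions $p=0$ or $p\ge0$, with $p$ a polynomial.
If one of them failed infinitely often, then $p(x_k,\lambda_k)$ would be sizeable, while $|p(x_k,\lambda_k)|\le\res(x_k,\lambda_k)$ infinitely often.
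This is impossible, so $(x_k,\lambda_k)$ satisfies \eqref{eq:KKT} for all large $k$.

In particular, $x_k$ is feasible and differs from $\xs$, so $f(x_k)>\fs$.
Since $f(x_k)\to\fs$, the sequence $f(x_k)$ takes infinitely many values.

\medskip\noindent\emph{Such pairs cannot exist.}
The polynomials in $\R[X,\Lambda]$ that are null along $(x_k,\lambda_k)$ form an ideal $P$.
It is prime, because a product of sizeable sequences is sizeable.
In the fraction field $\mathbb K$ of $\R[X,\Lambda]/P$, conditions \eqref{eq:KKT} give
\[
  \nabla f=\sum_i\Lambda_i\nabla g_i,\qquad\Lambda_ig_i=0\quad\text{for all }i\in\E\cup\I .
\]
Since $f(x_k)$ takes infinitely many values, $f\in\mathbb K$ is transcendental over $\R$.
Complete it to a transcendence basis, and extend the partial derivative with respect to $f$ to an $\R$-linear derivation $\delta$ of $\mathbb K$.
By the chain rule,
\[
  1=\delta f=\sum_j(\partial_jf)\,\delta X_j=\sum_i\Lambda_i\sum_j(\partial_jg_i)\,\delta X_j=\sum_i\Lambda_i\,\delta g_i .
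\]
Each term of the last sum vanishes, because $\Lambda_i=0$ or $g_i=0$ in the field $\mathbb K$.
This is a contradiction.
\end{proof}

\begin{remark}[Relation with the literature]
The estimate \eqref{eq:est} builds on \cite{FFK,OW}, and the boundedness argument for the multipliers is the standard one, also used in \cite[Th.~3.3]{ABKMT}.
Lemma~\ref{lem:round} is a version for sequences of a classical construction, the lifting of the residue field of a henselian valued field in residue characteristic zero.
See \cite{TW} for related embeddings of Robinson's asymptotic numbers.
The last step of the proof is an algebraic form of the known fact that $f$ is constant on the irreducible components of the KKT variety \cite{NDS,DNP}.

Some form of that last step is needed even when an error bound is available.
The residual vanishes at every KKT pair, so it controls the distance to $\xs$ only if $\xs$ is an isolated KKT point.
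This is used without comment in \cite[Prop.~3.2]{ABKMT}.
\end{remark}

\section{Point estimation from the second derivative}\label{sec:newton}

In this section, we show that the switching test guarantees quadratic convergence from the first step.

Let $F:\R^m\to\R^m$ have polynomial components $F_i(z)=\sum_\nu a_{i,\nu}z^\nu$ of degrees $d_i$.
Put $d=\max_id_i$ and
\[
  \|F_i\|_W^2=\sum_\nu a_{i,\nu}^2\,\frac{\nu!\,(d_i-|\nu|)!}{d_i!},\qquad\|F\|_W^2=\sum_i\|F_i\|_W^2 .
\]
At a point $z$ where $\D F(z)$ is invertible, let $s=\|(1,z)\|$, $\Delta=\operatorname{diag}(d_i^{1/2}s^{d_i-1})$, and
\[
  \beta=\|\D F(z)^{-1}F(z)\|,\qquad
  \mu=\max\{1,\|F\|_W\|\D F(z)^{-1}\Delta\|\},\qquad
  \hat\alpha(F,z)=\frac{\beta\mu\,d^{3/2}}{2s}.
\]
At other points, $\hat\alpha(F,z)=\infty$.
The test of \cite{ABKMT} is $\hat\alpha(F,z)\le\alpha_0$, where $\alpha_0=\frac14(13-3\sqrt{17})<\frac16$.

\begin{proposition}[Validity of the test]\label{prop:newton}
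If $\hat\alpha(F,z)\le1/6$, then the Newton iterates $z_0=z$, $z_{j+1}=z_j-\D F(z_j)^{-1}F(z_j)$ are well defined, and $F$ has a zero $\hat z$ with
\begin{equation}\label{eq:quad}
  \|z-\hat z\|\le\tfrac43\beta,\qquad\|z_j-\hat z\|\le2^{1-2^j}\|z-\hat z\|\quad(j\ge0).
\end{equation}
\end{proposition}

\begin{proof}
The map $G=\D F(z)^{-1}F$ has the same zeros and Newton iterates as $F$.
It satisfies $\D G(z)=I$ and $\|G(z)\|=\beta$.
Let $B$ be the closed ball of radius $2\beta$ around $z$.

\medskip\noindent\emph{The second derivative.}
Write $F_i(w)=T_i((1,w),\dots,(1,w))$ with $T_i$ a symmetric $d_i$-linear form.
The coefficient $a_{i,\nu}$ is shared equally among $d_i!/(\nu!\,(d_i-|\nu|)!)$ entries of $T_i$, so the Frobenius norm of $T_i$ is $\|F_i\|_W$.
By Cauchy--Schwarz,
\[
  \|\D^2F_i(w)\|\le d_i(d_i-1)\,\|F_i\|_W\,(s+2\beta)^{d_i-2}\qquad(w\in B).
\]
Since $G=(\D F(z)^{-1}\Delta)(\Delta^{-1}F)$, it follows that on $B$
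\[
  \|\D^2G\|\le K:=\mu\,d^{1/2}(d-1)\,s^{-1}(1+2\beta/s)^d .
\]
As $\mu\ge1$, we have $2\beta d/s\le4\hat\alpha/\sqrt d$, and therefore
\[
  K\beta=2\hat\alpha\Big(1-\frac1d\Big)\Big(1+\frac{2\beta}s\Big)^d
  \le2\hat\alpha\exp\Big(\frac{4\hat\alpha}{\sqrt d}-\frac1d\Big)
  \le2\hat\alpha\,e^{4\hat\alpha^2}\le\frac{e^{1/9}}3\le\frac38 .
\]
In particular, $\|I-\D G\|\le3/4$ and $\|(\D G)^{-1}\|\le4$ on $B$.

\medskip\noindent\emph{The zero.}
For $\|w-z\|\le\frac43\beta$, Taylor's formula gives
\[
  \|w-G(w)-z\|\le\beta+\tfrac K2\big(\tfrac43\beta\big)^2\le\tfrac43\beta,\qquad\|I-\D G(w)\|\le\tfrac12 .
\]
So $w\mapsto w-G(w)$ is a contraction of this smaller ball, and its fixed point $\hat z$ is a zero of $G$.

\medskip\noindent\emph{The rate.}
Put $e_j=\|z_j-\hat z\|$, so that $Ke_0\le1/2$.
If $z_j\in B$, Taylor's formula at $z_j$ gives $e_{j+1}\le\frac K2\|\D G(z_j)^{-1}\|\,e_j^2$.
Hence $e_1\le e_0/4$.
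If $e_j\le2^{-2^j}e_0$ for some $j\ge1$, then $\|z_j-z\|\le\frac54e_0\le2\beta$, and so $e_{j+1}\le2Ke_j^2\le2^{-2^{j+1}}e_0$.
This proves \eqref{eq:quad} by induction.
\end{proof}

\begin{remark}[Relation with the literature]
The bound on $\D^2F_i$ is the second-order case of the estimates in \cite{SS}, and the rest is a Kantorovich-type argument in affine invariant form \cite{DH}.
The idea of deriving Smale-type criteria from Kantorovich's theorem goes back to Rheinboldt \cite{Rh}.
The point here is that, for the computable quantity $\hat\alpha$, this short route already covers the constant $\alpha_0$.
\end{remark}

\section{The hybrid method}\label{sec:hybrid}

In this section, we recall the algorithm of \cite{ABKMT} and assemble the proof of its convergence.

\subsection{Description of the algorithm}

For $\A\subseteq\I$, treating the constraints in $\A$ as equalities and dropping the other inequalities leads to the square system
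\[
  F_\A(x,\lambda)=\begin{pmatrix}\nabla f(x)-\sum_{i\in\E\cup\A}\lambda_i\nabla g_i(x)\\ g_{\E\cup\A}(x)\end{pmatrix}.
\]
We identify a multiplier indexed by $\E\cup\A$ with its extension by zeros.
Iteration $k$ of the algorithm runs as follows.
\begin{enumerate}
\item Partially solve the relaxation \eqref{eq:rel} of order $r_k$ to obtain $y^k$, and set $x^k=(L_{y^k}(X_j))_{j=1}^n$.
\item Set $\A^k=\A(x^k)$, and let $\lambda^k$ minimize $\|\nabla f(x^k)-\sum_{i\in\E\cup\A^k}\lambda_i\nabla g_i(x^k)\|$.
\item If $\hat\alpha(F_{\A^k},(x^k,\lambda^k))\le\alpha_0$, run Newton's method on $F_{\A^k}$ from $(x^k,\lambda^k)$. Return its limit $(\hat x^k,\hat\lambda^k)$ if this pair passes a check of global optimality.
\end{enumerate}
The check is left unspecified in \cite{ABKMT}. We only require that it be correct.
\begin{itemize}
\item[(H3)] The check rejects $(x,\lambda)$ if $x\ne\xs$, and accepts any KKT pair $(\xs,\lambda)$.
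\end{itemize}
As in the original proof, limits in $k$ refer to the infinite sequence obtained by ignoring the return instruction.

\subsection{Convergence guarantees}

Let $J(x)$ be the Jacobian of $g_{\E\cup\As}$ at $x$, and let $H=\nabla^2_{xx}\Lag(\xs,\ls)$.
The second-order condition of \cite{ABKMT} is
\begin{equation}\label{eq:SOC}
  v^\top Hv>0\qquad\text{for all }v\ne0\text{ with }J(\xs)v=0 .
\end{equation}

\begin{theorem}[Quadratic convergence to the global minimizer]\label{th:main}
Let \eqref{eq:POP} have a unique global minimizer $\xs$, and let \textup{(H1)--(H3)} hold. Then:
\begin{enumerate}
\item[i)] $x^k\to\xs$, and if the algorithm returns a point, that point is $\xs$.
\end{enumerate}
If moreover \eqref{eq:LICQ} and \eqref{eq:SOC} hold, then:
\begin{enumerate}
\item[ii)] there is $\hat k$ such that, for every $k\ge\hat k$, we have $\A^k=\As$, the test in step~3 is passed, and Newton's method converges to $(\xs,\ls)$ at the quadratic rate \eqref{eq:quad}. The algorithm stops at iteration $\hat k$ at the latest, and returns $(\xs,\ls)$.
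\end{enumerate}
\end{theorem}

We comment on the hypotheses before giving the proof.
\begin{itemize}
\item Condition (H1) is not printed in \cite[Th.~5.1]{ABKMT}, but it is a hypothesis of the result of \cite{Sch} from which item~i) is deduced there. By Example~\ref{ex:arch}, the theorem is false without it.
\item Condition (H2) is the assumption on the solver, in the form used by the original proof: both the order and the accuracy grow. It allows infeasible iterates $y^k$. That proof also takes the optimality check to be correct, which is (H3).
\item Neither strict complementarity nor exactness of any relaxation is required. In particular, Example~\ref{ex:deg} is covered.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Item i)} This follows from Proposition~\ref{prop:mom} and (H3).
Proposition~\ref{prop:newton} ensures that the limit in step~3 exists whenever the test is passed.

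\medskip\noindent\emph{Item ii)}
By item~i) and Theorem~\ref{th:ident}, $\A^k=\As$ for large $k$.
By \eqref{eq:LICQ}, we then have
\[
  \lambda^k=\big(J(x^k)J(x^k)^\top\big)^{-1}J(x^k)\nabla f(x^k)\longrightarrow\ls .
\]
So $z^k=(x^k,\lambda^k)$ tends to the zero $\zs=(\xs,\ls)$ of $F=F_{\As}$.

The matrix $\D F(\zs)$ is invertible.
Indeed, a vector $(v,\xi)$ in its kernel satisfies $Hv=J(\xs)^\top\xi$ and $J(\xs)v=0$.
Thus $v^\top Hv=0$, so $v=0$ by \eqref{eq:SOC}, and then $\xi=0$ by \eqref{eq:LICQ}.

Consequently, $\beta$ and $\hat\alpha(F,\cdot)$ are continuous near $\zs$ and vanish at $\zs$.
The test is therefore passed for large $k$.
By Proposition~\ref{prop:newton}, Newton's method then converges at the rate \eqref{eq:quad} to a zero $\hat z^k$ of $F$, and $\|\hat z^k-z^k\|\to0$.
Since $\D F(\zs)$ is invertible, the zero $\zs$ is isolated.
Hence $\hat z^k=\zs$ for large $k$, and this pair is accepted by (H3).

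Finally, a pair returned at an earlier iteration $k$ is a zero of $F_{\A^k}$ with $\hat x^k=\xs$.
This forces $\A^k\subseteq\As$, and then $\hat\lambda^k=\ls$ by \eqref{eq:LICQ}.
\end{proof}

\section{Conclusions}

We have proved the convergence theorem for the hybrid method without a Positivstellensatz, a representing measure, an error bound, or the $\alpha$-theorem.
The proof also separates the roles of the assumptions.
The archimedean condition provides compactness of the states.
Identification needs only LICQ and the uniqueness of the minimizer.
The second-order condition serves only to invert one matrix.
Like the original, the argument gives no bound on the iteration $\hat k$ at which the switch occurs.

\end{document}
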